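\documentclass[12pt,leqno,a4paper]{article}
\usepackage{amsfonts,amssymb,amsmath}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}
\newcommand{\R}{\mathbb R}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cqfd}{\mbox{}\nolinebreak\hfill\rule{2mm}{2mm}\medbreak\par}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\numberwithin{equation}{section}
\newtheorem{thm}{\bf Theorem}
\newtheorem{lem}[thm]{\bf Lemma}
\newtheorem{prop}[thm]{\bf Proposition}
\newtheorem{cor}[thm]{\bf Corollary}
\newtheorem{rem}[thm]{\bf Remark}

\title{Control of heat equations coupled with homogeneous
nonlinearities of any parity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider systems of heat equations with constant diagonal diffusion and
localized controls, whose linearization at $0$ need not be controllable. For
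polynomial couplings which are homogeneous with respect to positive weights,
we prove that local null controllability holds for every time, every control
region and each of the Dirichlet, Neumann and periodic conditions if and only
if the total masses of the components satisfy a sign condition. No parity is
assumed. The condition remains sufficient when smooth terms of higher order
are added, and it holds whenever the homogeneous reaction ODE is locally null
controllable. For a homogeneous linear system feeding one quadratic block it
becomes an explicit frequency test. The proof uses infinitely many small
copies of compactly supported trajectories as actuators.
\end{abstract}

\section{Introduction}

Fix an integer $N\geq1$. In this paper $\Omega$ is either a torus
$\R^N/L\mathbb Z^N$ or a bounded connected open subset of $\R^N$ of class
$C^2$. In the second case all the unknowns satisfy the homogeneous Dirichlet
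condition, or they all satisfy the homogeneous Neumann condition. Let
$\omega\subset\Omega$ be open and nonempty, let
$D=\operatorname{diag}(d_1,\dots,d_n)$ with $d_1,\dots,d_n>0$, and let
$F\in C^\infty(\R^n\times\R^m;\R^n)$ vanish at the origin. Our control system is
\begin{equation}\label{sys}
y_t-D\Delta y=F(y,u\chi_\omega)\quad\text{in }(0,T)\times\Omega,
\end{equation}
with state $y(t,\cdot):\Omega\to\R^n$ and control $u(t,\cdot):\Omega\to\R^m$.
Here $\chi_\omega$ is the indicator function of $\omega$. A \emph{trajectory}
is a bounded weak solution $(y,u)$. The system is \emph{locally null
controllable} in time $T$ if, for every small enough
$y^0\in L^\infty(\Omega)^n$, some trajectory goes from $y(0)=y^0$ to $y(T)=0$.
It is \emph{globally null controllable} if no smallness is needed. On every
$\R^k$, $|\cdot|$ is the maximum norm.

When the linearized system is not controllable, one would like to know which
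nonlinear couplings restore null controllability. For two equations coupled by
a power, odd powers do and even powers do not. We answer the question for all
the couplings which are homogeneous in the following sense.

Group the unknowns into blocks,
$y=(y_1,\dots,y_p)\in\R^{n_1}\times\dots\times\R^{n_p}$. Let $D_i$ be the
corresponding blocks of $D$ and let $P_i:=\partial_t-D_i\Delta$. Choose real
\emph{weights} $2<r_1<\dots<r_p$ and $q_1,\dots,q_m>0$, and set, for $s>0$,
\[
\Lambda_sy:=(s^{r_1}y_1,\dots,s^{r_p}y_p),\qquad
\Lambda_su:=(s^{q_1}u_1,\dots,s^{q_m}u_m).
\]
The same symbol acts on $(y,u)$ and on any part of it. A polynomial map
$f=(f_1,\dots,f_p)$ is \emph{homogeneous} if
\begin{equation}\label{hom}
f_i(\Lambda_s(y,u))=s^{r_i-2}f_i(y,u),\qquad s>0,\ 1\leq i\leq p.
\end{equation}
In other words, the equations $P_iy_i=f_i(y,u)$ are invariant under the scaling
\begin{equation}\label{scaling}
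Z=(y,u)\longmapsto Z^s(t,x):=\Lambda_sZ(t/s^2,x/s).
\end{equation}
Then $f(0,0)=0$, and $f_i$ depends only on $(y_1,\dots,y_{i-1},u)$. For
instance, the coupling $f=(u,y_1^3,y_2^3)$ of Coron and Guilleron \cite{CG} is
homogeneous for $q_1=1$ and $r=(3,11,35)$. A homogeneous $f$ is a
\emph{homogeneous approximation} of $F$ if, for every $i$, all the monomials in
the Taylor series of $F_i-f_i$ at the origin have weighted degree larger than
$r_i-2$. The map $F$ need not be triangular.

An \emph{$i$-loop} is a bounded function $Z=(y_1,\dots,y_{i-1},u)$ on
$\R\times\R^N$ which vanishes for large $|t|$ and satisfies $P_jy_j=f_j(Z)$ for
$j<i$, in the sense of distributions. It is \emph{periodic} if it is
$L\mathbb Z^N$-periodic in $x$ for some $L>0$. Its \emph{mass} is
\[
\mu_i(Z):=\iint f_i(Z)\,dx\,dt\in\R^{n_i},
\]
where $x$ runs over a period cell if $Z$ is periodic, and over $\R^N$ if $Z$ has
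compact support. This is the amount by which the loop changes $\int y_i\,dx$.
Our condition is
\begin{equation}\label{M}\tag{M}
\begin{gathered}
\text{for every $i\in\{1,\dots,p\}$ and every
$\zeta\in\R^{n_i}\setminus\{0\}$,}\\
\text{there is a periodic $i$-loop $Z$ such that $\zeta\cdot\mu_i(Z)>0$.}
\end{gathered}
\end{equation}
It involves neither $\Omega$, $\omega$ nor $T$. The controls in it may act
everywhere and for as long as one wishes. Our two main results are the
following.

\begin{thm}\label{thmain}
Assume that $F$ has a homogeneous approximation satisfying \eqref{M}. Then, for
every $\Omega$, each boundary condition and every $\omega$, there exist
$C,\theta>0$ with the following property. If $T\in(0,1]$ and
$\|y^0\|_{L^\infty}\leq e^{-C/T}$, then \eqref{sys} has a trajectory such that
\[
y(0)=y^0,\qquad y(T)=0,\qquad
\|(y,u)\|_{L^\infty}\leq\|y^0\|_{L^\infty}^{\theta}.
\]
\end{thm}

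\begin{thm}\label{thequiv}
Assume that $F=f$ is homogeneous. The following properties are equivalent.
\begin{enumerate}
\item[(i)] Condition \eqref{M} holds.
\item[(ii)] System \eqref{sys} is locally null controllable for every $\Omega$,
each boundary condition, every $\omega$ and every $T>0$.
\item[(iii)] For some torus $\Omega$ and some $T>0$, with $\omega=\Omega$, every
small constant state can be steered to $0$.
\item[(iv)] For some (equivalently, for every) choice of $\Omega$, of the
boundary condition and of $\omega$, there are a cube $\Gamma\subset\omega$ and
$\varepsilon,K>0$ such that, for all small $s>0$, every $y^0$ supported in
$\Gamma$ with $|\Lambda_{1/s}y^0|\leq\varepsilon$ can be steered to $0$ in time
$Ks^2$ along a trajectory with $|\Lambda_{1/s}(y,u)|\leq K$.
\end{enumerate}
Assume moreover that, for some diagonal matrices $G,G'$ with positive diagonal
entries,
\begin{equation}\label{ampl}
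f(e^{\sigma G}y,e^{\sigma G'}u)=e^{\sigma G}f(y,u),\qquad\sigma\in\R.
\end{equation}
Then ``locally'' can be replaced by ``globally'' in (ii).
\end{thm}

Loops which do not depend on $x$ already give a parabolic version of a
classical principle of finite-dimensional control \cite{Hermes,BS}.

\begin{cor}\label{corode}
Let $f$ be a homogeneous approximation of $F$. If the ODE $\dot y=f(y,u)$ is
locally null controllable in some time with bounded controls, then the
conclusion of Theorem~\ref{thmain} holds, whatever the diffusion coefficients.
\end{cor}

Loops which depend on $x$ give strictly more. For a quadratic map $Q$ and a
complex vector $W$, write
$Q(W):=Q(\operatorname{Re}W)+Q(\operatorname{Im}W)$.

\begin{thm}\label{thquad}
Let $p\geq2$, $v:=(y_1,\dots,y_{p-1})$ and
$D':=\operatorname{diag}(D_1,\dots,D_{p-1})$. Assume that
$f=(Av+Bu,Q(v,u))$ is homogeneous, where $A,B$ are matrices and $Q$ is a
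quadratic form with values in $\R^{n_p}$. Let $\mathcal V$ be the set of complex
vectors $(V,U)$ such that
\begin{equation}\label{cone}
(\ii\tau+\lambda D'-A)V=BU\quad\text{for some $\tau\in\R$ and $\lambda\geq0$}.
\end{equation}
Then \eqref{M} holds if and only if $(A,B)$ satisfies the Kalman rank condition
and, for every $\zeta\neq0$, the function $\zeta\cdot Q$ takes a positive value
on $\mathcal V$.
\end{thm}

As an example, let $c\in\R$ and
\begin{equation}\label{example}
f=(u,\ y_1,\ y_2,\ y_2^2+c\,y_1y_3),\qquad q_1=1,\quad r=(3,5,7,12).
\end{equation}
Here \eqref{ampl} holds with $G=\operatorname{diag}(1,1,1,2)$ and $G'=1$.
Relation \eqref{cone} gives $V_2=(\ii\tau+d_3\lambda)V_3$ and
$V_1=(\ii\tau+d_2\lambda)V_2$, so that
\[
Q=\big((1-c)\tau^2+d_3(d_3+cd_2)\lambda^2\big)|V_3|^2 .
\]
Hence, if $c>1$ or $c<-d_3/d_2$, this real quadratic system with one control is
globally null controllable in any time and from any $\omega$. For the other
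values of $c$ it is not locally null controllable on any torus. The reaction ODE
is never controllable, because $\frac{d}{dt}(y_4-cy_2y_3)=(1-c)y_2^2$. Two more
families of examples are worked out in Appendix~\ref{app}.

For linear systems with constant coefficients, null controllability is
characterized by a Kalman-type condition \cite{AKBDG}. For nonlinear systems
with an uncontrollable linearization, the results known to us concern specific
couplings.
\begin{itemize}
\item Two equations. Coron, Guerrero and Rosier \cite{CGR} treat a cubic
coupling, and a quadratic one for complex unknowns, by the return method of
\cite{Coron92}. This method is combined with a homogeneity argument in
\cite{CGMR}. Le Balc'h \cite{LB} and Le Balc'h and Takahashi \cite{LBT} reach
all odd powers by constructing controls with regular odd roots.
\item Three equations. Coron and Guilleron \cite{CG} prove global null
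controllability for $f=(u,y_1^3,y_2^3)$ and conjecture it for all odd powers.
Theorem~\ref{thequiv} contains this statement, for cascades of any length (see
Appendix~\ref{app}).
\item Real quadratic terms. Le Balc'h \cite{LB4} studies a particular reaction
between four species. For a different class, single parabolic equations whose
control depends only on time, Beauchard and Marbach \cite{BM} construct
quadratic terms which restore null controllability.
\end{itemize}
We know of no earlier criterion, necessary and sufficient in a class of this
size, which covers couplings of arbitrary parity.

The hard step in \cite{CGR,CG} is the explicit construction of one compactly
supported trajectory. It is shrunk into $(0,T)\times\omega$ by scaling, and the
system is linearized around it. We keep the compact supports and the scaling,
but we do not linearize around loops. A small copy of a compactly supported
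$i$-loop leaves the first $i-1$ blocks untouched outside its support, and acts
on the $i$th block almost as a point source. We use such copies as actuators,
and they in turn produce the compactly supported loops of the next level. The
outcome is the next theorem. For $S\subset\R^N$ we write
$S_a:=S+[-a,a]^N$.

\begin{thm}\label{thcompact}
Let $f$ be homogeneous and satisfy \eqref{M}.
\begin{enumerate}
\item[(a)] For every $i$, each vector of $\R^{n_i}$ is the mass of a compactly
supported $i$-loop.
\item[(b)] There are $\varepsilon,K>0$ such that, for every $s>0$, every compact
$S\subset\R^N$ and every $y^0$ supported in $S$ with
$|\Lambda_{1/s}y^0|\leq\varepsilon$, the problem
\[
y_t-D\Delta y=f(y,u)\ \text{ in }(0,+\infty)\times\R^N,\qquad y(0)=y^0,
\]
has a solution $(y,u)$ supported in $[0,(p+1)s^2]\times S_{ps}$ with
$|\Lambda_{1/s}(y,u)|\leq K$.
\end{enumerate}
\end{thm}

Theorem~\ref{thcompact} rests on a linear statement, which takes the place of
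the algebraic solvability used in \cite{CL,CG}. For $X=(t,x)$ and $X'=(t',x')$,
let
\[
\dist(X,X'):=\max\{|t-t'|^{1/2},|x-x'|\},
\]
and let $\mathcal B(X,a)$ denote the open balls of this metric. A function
$w:\R^N\to(0,+\infty)$ is \emph{slowly varying} if
$w(x)\leq e^{|x-x'|}w(x')$ for all $x,x'$. We also regard it as a function of
$(t,x)$.

Fix $\nu\geq1$, $r>2$, $R_0\geq1$ and $P=\partial_t-\tilde D\Delta$, where
$\tilde D$ is a positive diagonal $\nu\times\nu$ matrix. For $1\leq l\leq\nu$,
fix $b^{l,\pm}\in L^\infty(\R^{1+N};\R^\nu)$ supported in $\mathcal B(0,R_0)$
with $\iint b^{l,\pm}=\pm e_l$, where $(e_l)$ is the canonical basis. An
\emph{atom} of size $s$ and center $X_0=(t_0,x_0)$ is one of the functions
\begin{equation}\label{atom}
s^{r-2}\,b^{l,\pm}\Big(\frac{t-t_0}{s^2},\frac{x-x_0}{s}\Big).
\end{equation}
Its integral is $\pm s^{r+N}e_l$. We call $\mathcal B(X_0,R_0s)$ its
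\emph{ball}.

\begin{prop}\label{propatoms}
There exist $\varepsilon_0\in(0,1]$ and $C>0$ with the following property. Let
$\mathcal O\subset\R^{1+N}$ be open and bounded, let
$\rho:=\min\{1,\dist(\cdot,\R^{1+N}\setminus\mathcal O)\}$, let
$w\leq\varepsilon_0$ be slowly varying, and let $g:\R^{1+N}\to\R^\nu$ be
measurable with $|g|\leq w\rho^{r-2}$. Then there are countably many atoms
$a_k$, whose balls are pairwise disjoint and contained in $\mathcal O$, and a
function $z$ vanishing outside $\mathcal O$, such that
\begin{equation}\label{eqatoms}
Pz=\sum_ka_k-g\ \text{ in }\mathcal D'(\R^{1+N}),\qquad
|z|\leq Cw^{(r-2)/(r+N)}.
\end{equation}
The size of each atom is at most $Cw^{1/(r+N)}$ at every point of its ball.
\end{prop}

Section~\ref{secatoms} contains the proof of Proposition~\ref{propatoms}, and
Section~\ref{seccompact} that of Theorem~\ref{thcompact}.
Theorem~\ref{thmain} is proved in Section~\ref{secmain}, Theorem~\ref{thequiv}
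and Corollary~\ref{corode} in Section~\ref{secequiv}, and
Theorem~\ref{thquad} in Section~\ref{secquad}.

\begin{rem}
1. Under the Dirichlet condition, null controllability without the bounds of
(iv) does not imply \eqref{M}. If $f=(u,u)$ and $d_1\neq d_2$, all masses lie on
a line, yet the Dirichlet problem is null controllable by \cite{AKBDG}.
2. For a nonhomogeneous $F$ we prove only that \eqref{M} is sufficient. The
weights can be chosen freely, but the approximation must be taken in linear
coordinates in which $D$ is diagonal.
3. We do not give an algorithm deciding \eqref{M} for a general $f$.
\end{rem}

\section{Proof of Proposition~\ref{propatoms} (linear case)}\label{secatoms}

We cut $\mathcal O$ into cells which are small compared with their distance to
the boundary, and in each cell we replace the source by atoms with the same
integral. The error is then removed by a contraction argument. This scheme is
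close in spirit to the atomic decompositions of Coifman and Rochberg \cite{CR}.

In this section the constants $C$ depend only on $N$, $\tilde D$, $r$, $R_0$ and
the $b^{l,\pm}$. They do not depend on the parameter $\eta\in(0,1/4]$, which is
fixed in Step~3. We set $W:=w\rho^{r-2}$ and note that $\rho$ is $1$-Lipschitz
for $\dist$.

\medskip\noindent\emph{Step 1. A Whitney partition.}
A \emph{cell} of side $\ell=2^{-k}$, $k\in\mathbb Z$, is a set
$\ell^2[j_0,j_0+1)\times\prod_{l=1}^N\ell[j_l,j_l+1)$ with integers
$j_0,\dots,j_N$. It has diameter $\ell$ and measure $\ell^{N+2}$. Two cells are
either disjoint or nested. Let $\mathcal I$ be the family of the cells $I$ which
are maximal among those whose side satisfies $\ell_I\leq\eta\rho$ on $I$. It is
a partition of $\mathcal O$.

By maximality, the parent of $I\in\mathcal I$ contains a point where
$\eta\rho<2\ell_I$. Hence $\eta\rho\leq(2+2\eta)\ell_I$ on $I$. With
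$\rho_I:=\ell_I/\eta\leq1$, we obtain
\begin{equation}\label{whitney}
\rho_I\leq\rho\leq3\rho_I\quad\text{on }I.
\end{equation}
Say that $I\in\mathcal I$ is \emph{near} $X$ if $\dist(X,I)\leq\rho_I/2$. In that
case \eqref{whitney} gives
\begin{equation}\label{near}
\frac{\rho_I}2\leq\rho(X)\leq4\rho_I,\qquad I\subset\mathcal B(X,\rho_I),\qquad
w\leq e\,w(X)\ \text{ and }\ W\leq CW(X)\ \text{ on }I.
\end{equation}
So finitely many cells are near a given $X$, and none if $X\notin\mathcal O$.
In each $I\in\mathcal I$ we fix points $X_{I,1},\dots,X_{I,\nu}$ such that the
balls $\mathcal B(X_{I,l},\ell_I/(2\nu))$ are disjoint and contained in $I$.

\medskip\noindent\emph{Step 2. Replacing a source by atoms.}
For $c\in\R\setminus\{0\}$, let $a_{I,l}[c]$ be the atom with center $X_{I,l}$,
profile $b^{l,\operatorname{sign}c}$ and size $|c|^{1/(r+N)}$. Let
$a_{I,l}[0]:=0$. In all cases $\iint a_{I,l}[c]=ce_l$.

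Let $\mathcal G$ be the complete metric space of the measurable
$\gamma:\mathcal O\to\R^\nu$ with
$\|\gamma\|:=\operatorname{ess\,sup}|\gamma|/W\leq2$. For $\gamma\in\mathcal G$
set $c_{I,l}:=\iint_I\gamma_l$. By \eqref{whitney},
\begin{equation}\label{size}
|c_{I,l}|^{1/(r+N)}\leq Cw^{1/(r+N)}\rho_I\quad\text{on }I.
\end{equation}
Given $\eta$, we take $\varepsilon_0$ so small that \eqref{size} implies
$R_0|c_{I,l}|^{1/(r+N)}\leq\ell_I/(2\nu)$. The balls of the atoms
$a_{I,l}[c_{I,l}]$ are then disjoint and contained in their cells. Therefore
\[
h_I(\gamma):=\sum_{l=1}^\nu a_{I,l}[c_{I,l}]-\gamma\chi_I
\]
vanishes outside $I$ and has integral zero.

Let $\Phi$ be a smooth compactly supported matrix-valued function, and let
$[\Phi]_I:=\ell_I\|\nabla\Phi\|_{L^\infty}+\ell_I^2\|\Phi_t\|_{L^\infty}$. We
claim that
\begin{equation}\label{lip}
\Big|\iint\Phi\,\big(h_I(\gamma)-h_I(\gamma')\big)\Big|
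\leq C[\Phi]_I\iint_I|\gamma-\gamma'|,\qquad\gamma,\gamma'\in\mathcal G.
\end{equation}
Subtracting a constant from $\Phi$ changes neither side, so we may assume that
$|\Phi|\leq C[\Phi]_I$ on $I$. This takes care of the term
$(\gamma-\gamma')\chi_I$. Next, with $X_{I,l}=(t_0,x_0)$ and $s=|c|^{1/(r+N)}$,
\[
\iint\Phi\,a_{I,l}[c]=|c|\iint\Phi(t_0+s^2\tau,x_0+s\xi)\,
b^{l,\operatorname{sign}c}(\tau,\xi)\,d\xi\,d\tau.
\]
This function of $c$ is continuous at $0$. For $c\neq0$ its derivative with
respect to $|c|$ is
\[
\iint\Big(\Phi+\frac{2s^2\tau\,\Phi_t+s\xi\cdot\nabla\Phi}{r+N}\Big)
(t_0+s^2\tau,x_0+s\xi)\,b^{l,\operatorname{sign}c}(\tau,\xi)\,d\xi\,d\tau,
\]
which is bounded by $C[\Phi]_I$ as long as $R_0s\leq\ell_I/(2\nu)$. Since
$|c_{I,l}-c'_{I,l}|\leq\iint_I|\gamma-\gamma'|$, the claim follows.

\medskip\noindent\emph{Step 3. The fixed point.}
Let $E$ be the forward fundamental solution of $P$, a diagonal matrix of heat
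kernels. Fix $\psi\in C_c^\infty(\mathcal B(0,1/2);[0,1])$ equal to $1$ near
$0$. As $E$ is smooth away from $0$, we have
$P(\psi E)=\delta_0\,\mathrm{Id}+H$ with $H\in C_c^\infty(\mathcal B(0,1/2))$.
Set
\[
E_I(t,x):=\psi(t/\rho_I^2,x/\rho_I)E(t,x),\qquad
H_I(t,x):=\rho_I^{-N-2}H(t/\rho_I^2,x/\rho_I).
\]
Then $PE_I=\delta_0\,\mathrm{Id}+H_I$. Both $E_I*h_I(\gamma)$ and
$H_I*h_I(\gamma)$ vanish at $X$ unless $I$ is near $X$. Define
\[
\mathcal R(\gamma):=\sum_{I\in\mathcal I}H_I*h_I(\gamma).
\]
For $\Phi=H_I(X-\cdot)$ we have $[\Phi]_I\leq C\eta\rho_I^{-N-2}$. The cells near
$X$ are disjoint and lie in $\mathcal B(X,2\rho(X))$. Hence \eqref{near} and
\eqref{lip} give, for $X\in\mathcal O$,
\begin{equation}\label{contraction}
\begin{aligned}
\sum_I\big|H_I*(h_I(\gamma)-h_I(\gamma'))\big|(X)
&\leq C\eta\,\rho(X)^{-N-2}\sum_{I\text{ near }X}\iint_I|\gamma-\gamma'|\\
&\leq C\eta\,W(X)\|\gamma-\gamma'\|.
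\end{aligned}
\end{equation}
We fix $\eta$ so that the last factor $C\eta$ is at most $1/2$, and then
$\varepsilon_0$ as in Step~2. Since $\mathcal R(0)=0$ and $\|g\|\leq1$, the map
$\gamma\mapsto g+\mathcal R(\gamma)$ is a contraction of $\mathcal G$. Let
$\gamma$ be its fixed point, and set $h_I:=h_I(\gamma)$ and
\[
z:=\sum_{I\in\mathcal I}E_I*h_I.
\]
This function vanishes outside $\mathcal O$. By \eqref{atom}, \eqref{near} and
\eqref{size}, $|h_I|\leq Cw(X)^{(r-2)/(r+N)}$ if $I$ is near $X$. The cells are
disjoint, and $|E_I|\leq|E|\chi_{\{0<t<1\}}$, which is integrable. Therefore
$\sum_I|E_I*h_I|\leq Cw^{(r-2)/(r+N)}$.

The functions $\sum_I|h_I|$ and $\sum_I|H_I*h_I|$ are bounded too, the latter by
\eqref{contraction}. All three series thus converge in $L^1$, and we may apply
$P$ term by term:
\[
Pz=\sum_Ih_I+\mathcal R(\gamma)
=\sum_{I,l}a_{I,l}[c_{I,l}]-\gamma+\mathcal R(\gamma)
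=\sum_{I,l}a_{I,l}[c_{I,l}]-g.
\]
Together with \eqref{size}, this proves Proposition~\ref{propatoms}.\cqfd

\section{Proof of Theorem~\ref{thcompact} (homogeneous case)}\label{seccompact}

Let $f$ be homogeneous. Denote by $(\mathrm C_i)$ the property that every vector
of $\R^{n_i}$ is the mass of a compactly supported $i$-loop. We first show that
these properties allow one to correct a small error while keeping compact
supports.

\begin{lem}\label{lemcorrect}
Let $0\leq k\leq p$ and assume $(\mathrm C_j)$ for $1\leq j\leq k$. There exist
$\varepsilon,\theta\in(0,1]$ and $C>0$ with the following property. Let
$S\subset\R^N$ be compact and nonempty, and let $w\leq\varepsilon$ be slowly
varying. Let $\bar Z=(\bar y_1,\dots,\bar y_k,\bar u)$ and $g=(g_1,\dots,g_k)$
be supported in $[0,1]\times S$, and let $z^0=(z^0_1,\dots,z^0_k)$ be supported
in $S$, with
\[
|\bar Z|\leq1,\qquad|g|\leq w,\qquad|z^0|\leq w.
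\]
Then there is $Z=(z_1,\dots,z_k,v)$, supported in
$\Sigma_k:=[0,k+1]\times S_k$, such that $|Z|\leq Cw^\theta$ and, in
$\mathcal D'(\R^{1+N})$,
\begin{equation}\label{eqcorrect}
P_jz_j=f_j(\bar Z+Z)-f_j(\bar Z)+g_j+\delta_{t=0}\otimes z_j^0,
\qquad1\leq j\leq k.
\end{equation}
\end{lem}

\noindent\textbf{Proof of Lemma~\ref{lemcorrect}.}
We argue by induction on $k$. For $k=0$ we take $v=0$. Let $k\geq1$, and let
$Z'=(z'_1,\dots,z'_{k-1},v')$ and $\theta$ be given by the case $k-1$. The
function
\[
h:=f_k(\bar Z+Z')-f_k(\bar Z)+g_k
\]
is well defined, because $f_k$ does not depend on the $k$th block. It is
supported in $\Sigma_{k-1}$, and $|h|+|z_k^0|\leq Cw^\theta$. Let $E$ be the
forward fundamental solution of $P_k$ and let
$\tilde z:=E*(h+\delta_{t=0}\otimes z^0_k)$. Since $w^\theta$ is slowly varying,
$|\tilde z|\leq Cw^\theta$ for $t\leq k+1$.

By mollifying an indicator function we get a smooth $\phi:\R^{1+N}\to[0,1]$,
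equal to $1$ where $\dist(\cdot,\Sigma_{k-1})\leq1/3$ and to $0$ where
$\dist(\cdot,\Sigma_{k-1})\geq2/3$, whose derivatives are bounded independently
of $S$. Then
\begin{equation}\label{cutoff}
P_k(\phi\tilde z)=h+\delta_{t=0}\otimes z_k^0+\tilde g,\qquad
\tilde g:=\phi_t\tilde z-D_k\big(2\nabla\phi\cdot\nabla\tilde z
+(\Delta\phi)\tilde z\big).
\end{equation}
We shall cancel $\tilde g$ with atoms placed in
\[
\mathcal O:=\{X=(t,x);\ t>0,\ 0<\dist(X,\Sigma_{k-1})<1\}
\subset\Sigma_k\setminus\Sigma_{k-1}.
\]
Let $\rho$ be associated with $\mathcal O$ as in Proposition~\ref{propatoms}. If
$\tilde g(X)\neq0$, then $0<t<k+1$ and $1/3\leq\dist(X,\Sigma_{k-1})\leq2/3$.
Hence $\rho(X)\geq\min\{1/3,\sqrt t\}$. For such an $X$ and for
$X'=(t',x')\in\Sigma_{k-1}$ with $t'<t$, we have $t-t'\leq t$, and either
$|x-x'|\geq1/3$ or $t-t'\geq1/9$. In both cases the Gaussian formula yields
\[
|E(X-X')|+|\nabla E(X-X')|\leq C\,t^{r_k}e^{-2|x-x'|}.
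\]
It follows that $|\tilde g|\leq C_1w^\theta\rho^{r_k-2}$ for some constant $C_1$.

By $(\mathrm C_k)$ we can fix $k$-loops $Z^{l,\pm}$ of masses $\pm e_l$,
$1\leq l\leq n_k$, supported in some ball $\mathcal B(0,R_0)$. We apply
Proposition~\ref{propatoms} to $\tilde g$, with $P=P_k$, $r=r_k$,
$b^{l,\pm}=f_k(Z^{l,\pm})$ and $C_1w^\theta$ in place of $w$. This is allowed if
$\varepsilon$ is small. We obtain atoms $a_\alpha$ and a function $z$ with
$P_kz=\sum_\alpha a_\alpha-\tilde g$.

By \eqref{hom}, $a_\alpha=f_k(Z_\alpha)$, where the $k$-loop $Z_\alpha$ is a
translate of some $(Z^{l,\pm})^s$ and is supported in the ball of $a_\alpha$.
Let $Z'':=\sum_\alpha Z_\alpha$. The balls are disjoint and all the weights are
positive, so the bound on the sizes gives $|Z''|\leq Cw^{\theta'}$ for some
$\theta'>0$. Since $f(0)=0$, dominated convergence shows that $Z''$ is a
$k$-loop and that $f_k(Z'')=\sum_\alpha a_\alpha$. Moreover $Z''$ vanishes
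outside $\mathcal O$, while $\bar Z$ and $Z'$ vanish in $\mathcal O$. Hence
\begin{equation}\label{add}
f_j(\bar Z+Z'+Z'')=f_j(\bar Z+Z')+f_j(Z''),\qquad1\leq j\leq k.
\end{equation}
We set $(z_1,\dots,z_{k-1},v):=Z'+Z''$ and $z_k:=\phi\tilde z+z$. Then
\eqref{eqcorrect} follows from \eqref{add} for $j<k$, and from \eqref{cutoff}
and \eqref{add} for $j=k$. The support is in $\Sigma_k$, and the estimate holds
with a smaller $\theta$.\cqfd

The next lemma produces compactly supported loops by truncation. As in the
theory of quasiconvexity, the point is that a boundary layer is negligible
compared with a large volume.

\begin{lem}\label{lemcut}
Assume that, for every $i$ and every $\zeta\in\R^{n_i}\setminus\{0\}$, there are
$c,K>0$ such that the following holds for all large $R$. There is
$Y_R=(y_1,\dots,y_{i-1},u)$, defined on $\R\times\{|x|<2R\}$, bounded by $K$ and
zero for $t\notin[0,K]$, which satisfies $P_jy_j=f_j(Y_R)$ there for $j<i$, and
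\begin{equation}\label{bulk}
\iint_{|x|<R}\zeta\cdot f_i(Y_R)\geq cR^N.
\end{equation}
Then $(\mathrm C_i)$ holds for every $i$.
\end{lem}

\noindent\textbf{Proof of Lemma~\ref{lemcut}.}
We assume $(\mathrm C_j)$ for $j<i$ and prove $(\mathrm C_i)$. The masses of
compactly supported $i$-loops form a convex cone, because
$\mu_i(Z^s)=s^{r_i+N}\mu_i(Z)$ and because translates with disjoint supports can
be added. A convex cone other than $\R^{n_i}$ lies in a closed half-space. So it
suffices, given $\zeta\neq0$, to find a compactly supported $i$-loop with
$\zeta\cdot\mu_i>0$.

Let $\varepsilon,\theta$ be given by Lemma~\ref{lemcorrect} with $k=i-1$. By
interior estimates for the heat equation, the gradients $\nabla y_j$ are bounded
on $\{|x|<3R/2\}$, uniformly in $R$. Replace $Y_R$ by $(Y_{R/s})^s$, with $s$
small and independent of $R$. Then \eqref{bulk} still holds, with $cs^{r_i}$ in
place of $c$. We may therefore assume that $Y_R=0$ for $t\notin[0,1]$, and that
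$Y_R$ and the $\nabla y_j$ are bounded on $\{|x|<3R/2\}$ by a prescribed
$\varepsilon'\in(0,1]$.

Let $\phi_R:\R^N\to[0,1]$ be smooth, equal to $1$ for $|x|\leq R$ and to $0$ for
$|x|\geq R+1$, with derivatives bounded uniformly in $R$. Set
$\bar Z:=\phi_RY_R$ and $g_j:=f_j(\bar Z)-P_j(\phi_Ry_j)$ for $j<i$. These
errors vanish unless $R\leq|x|\leq R+1$, and
$|g|\leq C\varepsilon'\leq\varepsilon$ if $\varepsilon'$ is small. Apply
Lemma~\ref{lemcorrect} with $z^0=0$, $S=\{|x|\leq R+1\}$ and
\[
w(x):=\varepsilon\exp\big(-\max\{0,\ R-|x|,\ |x|-R-1\}\big).
\]
By \eqref{eqcorrect}, $\bar Z+Z$ is a compactly supported $i$-loop. Since
$\int w^\theta dx\leq CR^{N-1}$,
\[
\zeta\cdot\mu_i(\bar Z+Z)\geq\iint\zeta\cdot f_i(\bar Z)-CR^{N-1}
\geq cR^N-C'R^{N-1},
\]
where $C,C'$ do not depend on $R$. This is positive for large $R$.\cqfd

We can now prove Theorem~\ref{thcompact}. After a translation in time, the
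restrictions of a periodic $i$-loop with $\zeta\cdot\mu_i>0$ satisfy the
assumption of Lemma~\ref{lemcut}. Thus \eqref{M} implies (a).
Lemma~\ref{lemcorrect} with $k=p$, $\bar Z=0$, $g=0$ and $w\equiv\varepsilon$
then gives (b) for $s=1$. The constants do not depend on $S$, so the scaling
\eqref{scaling} gives (b) for every $s>0$.\cqfd

\section{Proof of Theorem~\ref{thmain}}\label{secmain}

We first show that \eqref{sys} can almost erase, in a very short time, any small
state supported inside $\omega$. Applied to an arbitrary small state, the same
control acts as an impulse on all the components. We then conclude by the time
iteration of Lebeau and Robbiano \cite{LR}. Impulse controls for the linear heat
equation are studied in \cite{PWX}.

We use the following known facts on the Laplacian of $\Omega$ with its boundary
condition. The heat semigroup preserves order, is a contraction of
$L^\infty(\Omega)$, and satisfies (see \cite{Davies})
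\begin{equation}\label{ultra}
\|e^{t\Delta}\varphi\|_{L^\infty}\leq Ct^{-N/4}\|\varphi\|_{L^2},
\qquad0<t\leq1.
\end{equation}
Let $\mathcal E_\lambda$ be the span of the eigenfunctions of $-\Delta$ with
eigenvalues at most $\lambda$, and let $\Pi_\lambda$ be the orthogonal
projection onto it. For every nonempty open $\omega_0\subset\Omega$ there is $C$
such that
\begin{equation}\label{spectral}
\|\varphi\|_{L^2(\Omega)}^2\leq e^{C\sqrt\lambda}\|\varphi\|^2_{L^2(\omega_0)},
\qquad\varphi\in\mathcal E_\lambda,\ \lambda\geq1.
\end{equation}
See \cite{LZ,JL}, and \cite{Lu} for $C^2$ boundaries with either boundary
condition.

We also use a consequence of Duhamel's formula and Gronwall's lemma. Let $(y,u)$
be a trajectory of \eqref{sys}, bounded by $1$, on a time interval $[0,\tau]$
with $\tau\leq1$. If $\|\tilde y^0-y(0)\|_{L^\infty}$ is below a fixed threshold,
then the solution $\tilde y$ starting from $\tilde y^0$ with the same control
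exists on $[0,\tau]$, and
\begin{equation}\label{stab}
\|\tilde y-y\|_{L^\infty}\leq C\|\tilde y^0-y(0)\|_{L^\infty}.
\end{equation}

Let $f$ be the homogeneous approximation of $F$. By Taylor's formula there is
$\kappa>0$ such that, uniformly for $Z$ in bounded sets,
\begin{equation}\label{taylor}
s^{2-r_i}F_i(\Lambda_sZ)=f_i(Z)+O(s^\kappa)\quad\text{as }s\to0^+.
\end{equation}
Let $\varepsilon$ be as in Theorem~\ref{thcompact}(b). Fix $x_0\in\omega$, write
$\Gamma_a:=\{|x-x_0|\leq a\}$, and fix a small $a_0>0$ with
$\Gamma_{3a_0}\subset\omega$. On a torus we identify this cube with a cube of
$\R^N$.

\begin{lem}\label{lemstep}
Let $a_0\leq a<a'\leq2a_0$. There is $C>0$ such that the following holds for all
small $s>0$. If $y^0$ is supported in $\Gamma_a$ and
$|\Lambda_{1/s}y^0|\leq\varepsilon$, then \eqref{sys} has a trajectory on
$[0,\tau]$, $\tau:=(p+1)s^2$, starting from $y^0$ and such that
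\[
|\Lambda_{1/s}(y,u)|\leq C,\qquad|\Lambda_{1/s}y(\tau)|\leq Cs^\kappa,\qquad
|y(\tau)|\leq Ce^{-1/s}\ \text{ in }\Omega\setminus\Gamma_{a'}.
\]
\end{lem}

\noindent\textbf{Proof of Lemma~\ref{lemstep}.}
Let $(\bar y,u)$ be given by Theorem~\ref{thcompact}(b) with $S=\Gamma_a$. For
small $s$ it is supported in $[0,\tau]\times\Gamma_{(a+a')/2}$. In particular
$\bar y$ satisfies the boundary condition, and $\bar y(\tau)=0$ by continuity.
Let $y$ solve \eqref{sys} with this control and $y(0)=y^0$, and let
$e:=\Lambda_{1/s}(y-\bar y)$. As long as $|e|\leq1$, \eqref{hom} and
\eqref{taylor} give
\[
|e_t-D\Delta e|\leq Cs^{-2}(|e|+s^\kappa),\qquad e(0)=0.
\]
By Gronwall's lemma, $y$ exists on $[0,\tau]$ and $|e|\leq Cs^\kappa$. This
proves the first two estimates.

Let $\psi\in C^\infty(\overline\Omega;[0,1])$ be $0$ on $\Gamma_{(a+a')/2}$ and
$1$ outside $\Gamma_{a'}$. Set $\Psi:=\exp(K_1t/s^2-\psi/s)$. If $K_1$ is large,
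independently of $s$, then $\Psi_t-d_l\Delta\Psi\geq s^{-2}\Psi$ for every $l$.
Near $\partial\Omega$ the function $\Psi$ is positive and independent of $x$, so
it is a supersolution for each boundary condition. For small $s$ we have
$|y^0|\leq\Psi(0,\cdot)$ and $|u|\leq\Psi$.

Let $\beta$ be the essential supremum of $|y|/\Psi$ on $(0,\tau)\times\Omega$,
which is finite. Then $|F(y,u)|\leq C(\beta+1)\Psi$. The comparison principle,
applied to each scalar component of $y$, gives $\beta\leq1+Cs^2(\beta+1)$. Hence
$\beta\leq2$ for small $s$, and the last estimate follows.\cqfd

\begin{lem}\label{lemerase}
There is $\theta\in(0,1]$ such that the following holds for all small
$\sigma>0$. If $h$ is supported in $\Gamma_{a_0}$ and $|h|\leq\sigma$, then
\eqref{sys} has a trajectory on some interval $[0,\tau]$ such that
\[
\tau\leq\sigma^\theta,\qquad y(0)=h,\qquad|(y,u)|\leq\sigma^\theta,\qquad
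|y(\tau)|\leq\sigma^2.
\]
\end{lem}

\noindent\textbf{Proof of Lemma~\ref{lemerase}.}
Let $\vartheta:=1+\kappa/(2r_p)$ and fix an integer $J$ with
$\vartheta^J\geq2r_p$. For $0\leq j\leq J$ set
\[
s_j:=(\sigma/\varepsilon)^{\vartheta^j/r_p},\qquad a_j:=a_0(1+j/J).
\]
We construct states $h^j$, supported in $\Gamma_{a_j}$, with
$|\Lambda_{1/s_j}h^j|\leq\varepsilon$. We start with $h^0:=h$. Given $h^j$ with
$j<J$, Lemma~\ref{lemstep} with $(a,a',s)=(a_j,a_{j+1},s_j)$ provides a
trajectory $(y^j,u^j)$ on $[0,\tau_j]$ starting from $h^j$. Let
$h^{j+1}:=\chi_{\Gamma_{a_{j+1}}}y^j(\tau_j)$. For small $\sigma$,
\[
|h_i^{j+1}|\leq Cs_j^{r_i+\kappa}\leq\varepsilon s_j^{r_i+\kappa/2}
\leq\varepsilon s_{j+1}^{r_i},\qquad
|h^{j+1}-y^j(\tau_j)|\leq Ce^{-1/s_0}.
\]
Now apply the controls $u^0,\dots,u^{J-1}$ one after the other, starting from
$h$. The number $J$ does not depend on $\sigma$. So, by \eqref{stab}, the
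solution $y$ differs from the concatenation of the $y^j$ by at most
$Ce^{-1/s_0}$. The total time is $\tau\leq Cs_0^2$, and
$|(y,u)|\leq Cs_0^{q}$, where $q>0$ is the smallest of all the weights. Finally
$s_J\leq(\sigma/\varepsilon)^2$ and $r_1>2$, so that
$|y(\tau)|\leq C\sigma^4+Ce^{-1/s_0}\leq\sigma^2$.\cqfd

\begin{lem}\label{lemgain}
There are $\theta_1,C_1>0$ such that the following holds for all small
$\alpha>0$. If $\|y^0\|_{L^\infty(\Omega)}\leq\alpha$, then \eqref{sys} has a
trajectory on some interval $[0,T_1]$ such that
\[
T_1\leq\frac{C_1}{\ln(1/\alpha)},\qquad y(0)=y^0,\qquad
|(y,u)|\leq\alpha^{\theta_1},\qquad|y(T_1)|\leq\alpha^{1+\theta_1}.
\]
\end{lem}

\noindent\textbf{Proof of Lemma~\ref{lemgain}.}
Let $\omega_0$ be the interior of $\Gamma_{a_0}$ and let $\lambda\geq1$. By
\eqref{spectral}, the symmetric operator
$\varphi\mapsto\Pi_\lambda(\chi_{\omega_0}\varphi)$ on $\mathcal E_\lambda$ has
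an inverse of norm at most $e^{C\sqrt\lambda}$. By \eqref{ultra} with
$t=1/\lambda$, we have
$\|\varphi\|_{L^\infty}\leq C\lambda^{N/4}\|\varphi\|_{L^2}$ on
$\mathcal E_\lambda$. Working component by component, we get $h$ supported in
$\Gamma_{a_0}$ such that
\begin{equation}\label{low}
\Pi_\lambda(y^0-h)=0,\qquad\|h\|_{L^\infty}\leq e^{C_0\sqrt\lambda}\alpha,
\end{equation}
where $C_0>0$ is a constant. Let $\theta$ be as in Lemma~\ref{lemerase} and let
$d:=\min_ld_l$. We choose
\[
\sqrt\lambda:=\frac{\theta\ln(1/\alpha)}{4C_0},\qquad
\sigma:=\alpha^{1-\theta/4},\qquad
\tau':=\frac{4\ln(1/\alpha)}{d\lambda}=\frac{64C_0^2}{d\theta^2\ln(1/\alpha)}.
\]
Then $|h|\leq\sigma$. Let $(y^h,u)$ be the trajectory on $[0,\tau]$ given by
Lemma~\ref{lemerase}, and let $y$ be the solution starting from $y^0$ with the
same control. By \eqref{stab}, $|y-y^h|\leq C\sigma$. Hence
$|(\partial_t-D\Delta)(y-y^h)|\leq C\sigma$. Since $\tau\leq\sigma^\theta$ and
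$|y^h(\tau)|\leq\sigma^2$, Duhamel's formula gives, in $L^\infty$,
\[
y(\tau)=e^{\tau D\Delta}(y^0-h)+O(\sigma^{1+\theta}).
\]
On $(\tau,T_1)$, with $T_1:=\tau+\tau'$, we take $u=0$. There $|y|\leq C\sigma$
by \eqref{stab}, so $F(y,0)=A_0y+O(\sigma^2)$ with $A_0:=\partial_yF(0,0)$. Thus
\[
y(T_1)=\Theta+O(\sigma^{1+\theta}),\qquad
\Theta:=e^{\tau'(D\Delta+A_0)}e^{\tau D\Delta}(y^0-h).
\]
By \eqref{low}, only eigenvalues $\lambda'>\lambda$ occur in $y^0-h$. On the
corresponding modes, the operator defining $\Theta$ acts as a matrix of norm at
most $Ce^{-d\lambda'\tau'}$. Hence $\Theta=e^{(d\tau'/2)\Delta}\Theta'$ with
$\|\Theta'\|_{L^2}\leq Ce^{-d\lambda\tau'/2}\sigma=C\alpha^2\sigma$. By
\eqref{ultra}, $\|\Theta\|_{L^\infty}\leq\alpha^2$ for small $\alpha$.

Finally $\sigma^{1+\theta}\leq\alpha^{1+\theta/2}$ and
$|(y,u)|\leq C\sigma^\theta\leq C\alpha^{3\theta/4}$. The lemma follows with
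$\theta_1:=\theta/4$.\cqfd

To finish, let $\alpha:=\|y^0\|_{L^\infty}$ be positive and small. We apply
Lemma~\ref{lemgain} successively with $\alpha_j:=\alpha^{(1+\theta_1)^j}$,
$j\geq0$. The total time satisfies
\[
T_*\leq\sum_{j\geq0}\frac{C_1}{(1+\theta_1)^j\ln(1/\alpha)}
=\frac{C_1(1+\theta_1)}{\theta_1\ln(1/\alpha)}.
\]
During the $j$th step $|(y,u)|\leq\alpha_j^{\theta_1}$. So the trajectory is
bounded by $\alpha^{\theta_1}$, and $\|y(t)\|_{L^\infty}\to0$ as $t\to T_*$. We
extend it by $0$ after $T_*$. If $C$ is large, then $\alpha\leq e^{-C/T}$ with
$T\leq1$ implies both that $\alpha$ is small enough and that $T_*\leq T$. This
proves Theorem~\ref{thmain}.\cqfd

\section{Proof of Theorem~\ref{thequiv} and of Corollary~\ref{corode}}
\label{secequiv}

Theorem~\ref{thmain} shows that (i) implies (ii), and (ii) clearly implies
(iii).

Assume (iii), and let $\zeta\in\R^{n_i}\setminus\{0\}$. Steer to $0$ the constant
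state whose $i$th block is $-\varepsilon\zeta$, with $\varepsilon>0$ small, and
whose other blocks vanish. The blocks $y_1,\dots,y_{i-1}$ vanish at times $0$
and $T$. Hence $(y_1,\dots,y_{i-1},u)$, extended by $0$ in time, is a periodic
$i$-loop. Integrating the $i$th equation shows that its mass is
$\varepsilon L^N\zeta$. So (i) holds.

By Theorem~\ref{thcompact}(b), (i) implies (iv) for every $\Omega$, each
boundary condition, every $\omega$ and every small closed cube
$\Gamma\subset\omega$.

Conversely, assume (iv) for one choice of the data, with
$\Gamma=\{|x|\leq a\}$ after a translation. Let $\zeta\in\R^{n_i}$ with
$|\zeta|=1$. For large $R$ put $s:=a/(2R)$, and apply (iv) to the state whose
only nonzero block is $y_i^0=-\varepsilon s^{r_i}\zeta\chi_\Gamma$. Rescale the
trajectory by \eqref{scaling} with parameter $1/s$. We get a solution $(y,u)$ of
the homogeneous system on $(0,K)\times\{|x|<2R\}$, bounded by $K$. It vanishes at
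time $K$, and at time $0$ its only nonzero block is $y_i=-\varepsilon\zeta$. Let
$Y_R:=(y_1,\dots,y_{i-1},u)$, extended by $0$ in time. Testing the $i$th equation
with the function $\phi_R$ of the proof of Lemma~\ref{lemcut} gives
\[
\iint\phi_Rf_i(Y_R)=\varepsilon\zeta\int\phi_R-\iint(\Delta\phi_R)D_iy_i
=\varepsilon(2R)^N\zeta+O(R^{N-1}).
\]
Hence \eqref{bulk} holds, and Lemma~\ref{lemcut} gives $(\mathrm C_i)$ for every
$i$. A compactly supported loop can be repeated periodically with a large
period. So (i) holds.

Under \eqref{ampl}, the map $(y,u)\mapsto(e^{\sigma G}y,e^{\sigma G'}u)$ sends
trajectories to trajectories, and it makes any bounded initial state small as
$\sigma\to-\infty$. As in \cite{CG}, local null controllability then implies
global null controllability. This proves Theorem~\ref{thequiv}.

Under the assumption of Corollary~\ref{corode}, the homogeneous system satisfies
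(iii) with controls independent of $x$. Thus \eqref{M} holds and
Theorem~\ref{thmain} applies.\cqfd

\section{Proof of Theorem~\ref{thquad} (quadratic case)}\label{secquad}

The set $\mathcal V$ is the analogue of the wave cone of compensated
compactness, and the use of Plancherel's formula below comes from that theory
\cite{Tartar}. Note that the linear system
\begin{equation}\label{lin}
v_t-D'\Delta v=Av+Bu
\end{equation}
is homogeneous, and that its condition \eqref{M} is the part $i<p$ of the
condition \eqref{M} for $f$.

Assume \eqref{M}. By Theorem~\ref{thequiv}, system \eqref{lin} is null
controllable on a torus. Taking spatial means, we see that $(A,B)$ is
controllable. Now let $(v,u)$ be a periodic $p$-loop with $\zeta\cdot\mu_p>0$,
and let $(\hat v,\hat u)(\tau,\xi)$ be its Fourier transform on
$\R\times(\R^N/L\mathbb Z^N)$. By \eqref{lin}, it satisfies \eqref{cone} with
$\lambda=\xi\cdot\xi$. By Plancherel's formula, $\mu_p$ is a positive multiple of
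$\sum_\xi\int Q(\hat v,\hat u)\,d\tau$. So $\zeta\cdot Q$ is positive somewhere
on $\mathcal V$.

Conversely, assume the two conditions of the theorem. By the Kalman condition,
\eqref{lin} satisfies (iii) of Theorem~\ref{thequiv}. Hence \eqref{M} holds for
$i<p$, and \eqref{lin} is null controllable on every torus.

Let $\zeta\neq0$, and let $(V,U)$, $\tau$ and $\lambda$ satisfy \eqref{cone} and
$\zeta\cdot Q(V,U)>0$. Choose $L>0$ with $L\sqrt\lambda\in2\pi\mathbb Z$.
Projecting \eqref{lin} onto $\cos(\sqrt\lambda x_1)$, we see that
$(A-\lambda D',B)$ is controllable. The function $e^{\ii\tau t}(V,U)$,
$0\leq t\leq T$, is a complex trajectory of
$\dot V=(A-\lambda D')V+BU$. By controllability it extends to a trajectory
$W(t)$, $t\in\R$, supported in $[-1,T+1]$ and bounded independently of $T$. The
real and imaginary parts of $e^{\ii\sqrt\lambda x_1}W(t)$ are periodic $p$-loops.
The extension of $Q$ is unchanged when its argument is multiplied by a complex
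number of modulus one. So the sum of the two masses is
\[
L^N\int Q(W(t))\,dt=L^NT\,Q(V,U)+O(1).
\]
For large $T$, one of the two loops has $\zeta\cdot\mu_p>0$. Thus \eqref{M}
holds.\cqfd

\appendix
\section{Verification of (M) for two families}\label{app}

In both families the blocks are scalar, $q_1=1$, $r_1=3$, the diffusion
coefficients are arbitrary, and \eqref{ampl} holds. So \eqref{M} gives global
null controllability for $F=f$, and local null controllability for every
perturbation of higher order. The case $i=1$ of \eqref{M} is obvious, since
$f_1=u$.

\medskip\noindent\emph{Cascades of powers.}
Let $f=(u,y_1^{k_2},\dots,y_{p-1}^{k_p})$ with integers $k_i\geq1$, and
$r_i=k_ir_{i-1}+2$. If some $k_i$ is even, then $\mu_i\geq0$ and \eqref{M}
fails.

Assume that all the $k_i$ are odd. For $2\leq i\leq p$ we construct an $i$-loop
$Z$, independent of $x$, with $y_{i-1}\geq0$ and $y_{i-1}\not\equiv0$. For $i=2$,
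take a smooth bump $y_1$ and $u=\dot y_1$. If such an $i$-loop $Z$ vanishes
outside $[0,T]$, then $Z(t)-Z(t-T)$ is also an $i$-loop. Along it, the solution
of $\dot y_i=y_{i-1}^{k_i}$ with $y_i(0)=0$ increases and then decreases back to
$0$. This is the required $(i+1)$-loop. The loops $Z$ and $-Z$ have nonzero
masses of opposite signs, so \eqref{M} holds.

\medskip\noindent\emph{Three equations with a monomial coupling.}
Let $f=(u,y_1,y_1^ay_2^b)$ with integers $a,b\geq0$, $a+b\geq2$, and
$r=(3,5,3a+5b+2)$. Then \eqref{M} fails exactly when $a$ and $b$ are both even,
or when $a=1$ and $b$ is odd.

Indeed, the case $i=2$ is as above. Every
$\varphi\in C_c^\infty(\R\times(\R^N/\mathbb Z^N))$ gives a $3$-loop, with
$y_2=\varphi$, $y_1=P_2\varphi$ and $u=P_1y_1$. There are four cases.
\begin{itemize}
\item If $a$ and $b$ are even, all masses are nonnegative.
\item If $a$ is even and $b$ is odd, a bump $\varphi(t)\geq0$ and its opposite
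give both signs.
\item If $a\geq3$ is odd, take $\varphi=\varphi(t)\geq0$. The mass
$\int\dot\varphi^a\varphi^b\,dt$ is positive if $\varphi$ rises fast and falls
slowly, and negative for the time-reversed function.
\item If $a=1$, the mass of any periodic $3$-loop is
$bd_2\iint y_2^{b-1}\,\nabla y_2\cdot\nabla y_2$. It takes both signs if and
only if $b$ is even.
\end{itemize}
For instance, the even coupling $y_1^3y_2$ gives a globally null controllable
system.

\end{document}
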